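\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\fH}{\mathbf{H}}
\newcommand{\Hn}{\mathbf{H}_{2n}}
\newcommand{\fW}{\mathbf{W}}
\newcommand{\fD}{\mathbf{D}}
\newcommand{\fL}{\mathbf{L}}
\newcommand{\fT}{\mathbf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\rw}{\mathrm{w}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
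\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Symplectic Filtering with Determinantal Sensor Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known error bounds for symplectic filters with moving sensors contain the inverse of an inf-sup constant $\beta$. The existing sensor motions are not known to control this constant, and it degenerates for narrow sensors. We remove it, in the mean-square sense, for sensors that move in a periodic box from random initial positions. Given a sufficiently regular curve of symplectic spaces of dimension $2n$ that does not depend on these positions, we construct a causal motion that keeps $n$ sensors distributed according to volume sampling at every time, and we bound their mean speed. For the filter of Mula, Pagliantini and Vismara with the minimal number $n$ of sensors, their error bound then holds with $\beta^{-1}$ replaced by a factor that is never larger and has mean square at most $1+n(n+1)\kappa$. The resolution constant $\kappa$ does not depend on the sensor positions and tends to $1$ for narrow local averages. With readings of the state instead of its velocity, the mean-square error at each time is at most $1+n\kappa$ times the squared error of best approximation. This factor becomes $(1+\eps)\kappa$ with $O(n\log\log n+n/\eps)$ sensors. With twice as many sensors, the last two bounds allow feedback from the data to the spaces at discrete times.
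\end{abstract}

\section{Introduction}

Waves and other Hamiltonian systems carry their features across the domain, so a filter with few degrees of freedom has to move both its approximation space and its sensors. Mula, Pagliantini and Vismara \cite{MPV25,MPV26} built filters of this kind with symplectic approximation spaces and proved error bounds for them. These bounds are conditional on the sensors staying well placed. The aim of this paper is to give a sensor motion for which no such condition is needed.

Section~\ref{sec:problem} describes the problem and the theorem that we improve, and Section~\ref{sec:strategy} explains the idea. The results are listed in Section~\ref{sec:contrib} and compared with the literature in Section~\ref{sec:earlier}.

\subsection{The filtering problem}\label{sec:problem}

Let $\fH=\widehat\fH\times\widehat\fH$ be a separable Hilbert space and let $\cJ(u^q,u^p)=(u^p,-u^q)$. The unknown $u^\dagger=u(\theta^\dagger)$ belongs to a family of solutions of
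\[
\dot u=\cB_\theta(u):=\cJ\operatorname{grad}\mathcal H_\theta(u),\qquad t\in\fT=[0,T),\quad T\le\infty.
\]
The parameter $\theta$ ranges over a probability space $(\Theta,\mu)$, and we set $\fL=L^2((\Theta,\mu);\fH)$.

We identify $(u^q,u^p)$ with $u^q+\ri u^p$. Then $\fH$ is a complex Hilbert space and $\cJ$ is multiplication by $-\ri$. Inner products are linear in the second argument. An orthosymplectic basis $(v_1,\dots,v_n,\cJ v_1,\dots,\cJ v_n)$ is the same as a complex-linear isometry $V:\bC^n\to\fH$ with $Ve_j=v_j$. Its range $\Hn$ is a symplectic space of real dimension $2n$. We write $P=VV^*$ and $P^\perp=\mathrm{Id}-P$.

The sensors move in the box $\fD=\prod_{k=1}^d[-R_k,R_k]$ with opposite faces identified. Its diameter is $R=(\sum_kR_k^2)^{1/2}$. A sensor at $x$ applied to $u$ returns the complex number
\[
(\cS u)(x)=\langle\rw_x,u\rangle,
\]
for instance the local averages of $u^q$ and $u^p$ around $x$, as in \cite[Section 6]{MPV26}. Sensors at $x_1,\dots,x_m$ define the observation space $\fW=\operatorname{span}_{\bC}\{\rw_{x_i}\}$ and the inf-sup constant
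\[
\beta=\min\{\norm{P_{\fW}v}:\ v\in\Hn,\ \norm v=1\}.
\]
It vanishes unless $m\ge n$.

The filter of \cite{MPV26}, recalled in Section~\ref{sec:velocity}, reads the velocity $\dot u^\dagger$. It approximates $u^\dagger$ by $Va$ and $u(\theta)$ by $Vc(\theta)$, where $a$, $c$ and $V$ depend on time. For a weight $\lambda>0$, its error is
\[
e_\lambda^2=\tfrac12\norm{u^\dagger-Va}^2+\tfrac\lambda2\norm{u-Vc}_{\fL}^2 .
\]
The relevant errors of best approximation are
\[
\delta_0=\norm{P^\perp u^\dagger},\qquad
\delta_1=\norm{P^\perp(\dot u^\dagger-\dot Va)},\qquad
\delta_2=\norm{P^\perp(\dot u-\dot Vc)}_{\fL}.
\]
The main error estimate \cite[Theorem 3]{MPV26} says that, if all $\cB_\theta$ are $L$-Lipschitz and $\beta(t)>0$ at all times, then
\begin{equation}\label{eq:old}
e_\lambda(t)\le e^{\sqrt2Lt}e_\lambda(0)+\int_0^te^{\sqrt2L(t-s)}\big(\beta^{-2}\delta_1^2+\lambda\delta_2^2\big)^{1/2}(s)\dd s .
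\end{equation}
The earlier filter of \cite{MPV25} reads the state, and its error is at most $\beta^{-1}(t)\delta_0(t)$.

The factor $\beta^{-1}$ raises two difficulties. Both papers move the sensors by gradient ascent on $\beta$, with no lower bound on the value reached. Moreover, even the best placement can give a small $\beta$: for averages of radius $\sigma$ in $L^2$ and a fixed space of bounded functions, $\beta=O(\sigma^{d/2})$ wherever the $m$ sensors are (Proposition~\ref{prop:sharp}).

\paragraph{Task and assumptions.} We look for a sensor motion with an error bound free of $\beta$ and a bound on the distance travelled. We assume throughout:
\begin{enumerate}
\item[(A1)] $u^\dagger\in\mathcal C^1(\fT;\fH)$ and $u\in\mathcal C^1(\fT;\fL)$.
\item[(A2)] The curve of isometries $V$ is $\mathcal C^1$ with locally Lipschitz derivative. It does not depend on the random initial positions of the sensors.
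\item[(A3)] The map $x\mapsto\rw_x\in\fH$ is $\mathcal C^1$ on the periodic box, and is scaled so that $\cS:\fH\to L^2(\fD;\bC)$ has norm at most $1$. For every $t$, the \emph{resolution constant}
\[
\kappa(t)=\sup_{v\in\Hn(t)\setminus\{0\}}\frac{\norm v^2}{\norm{\cS v}_{L^2}^2}
\]
is finite.
\end{enumerate}
The last condition is necessary, since $\kappa=\infty$ forces $\beta=0$ for every placement.

\begin{remark}\label{rem:kappa}
Let $\fH=L^2(\fD;\bC)$ and let $\cS$ be convolution with an approximate identity of width $\sigma$. Then $\kappa\to1$ as $\sigma\to0$, locally uniformly in $t$. For periodized Gaussians, $\cS$ has Fourier multiplier $e^{-\sigma^2|k|^2/2}$, so $\kappa$ is always finite. If also $\Hn\subset H^1$, Jensen's inequality gives
\begin{equation}\label{eq:K}
\kappa\le e^{\sigma^2K^2},\qquad K:=\max\{\norm{\nabla v}:\ v\in\Hn,\ \norm v=1\}.
\end{equation}
Thus $\kappa$ is close to $1$ when the sensors are narrow compared with the wavelengths present in $\Hn$.
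\end{remark}

\subsection{Main strategy for the recovery}\label{sec:strategy}

For a fixed space, interpolation at $n$ random points is nearly optimal in mean square if their joint density is proportional to the squared modulus of the interpolation determinant. This is called volume sampling. When the space moves, drawing new points at every instant would require infinite travel.

We draw the points once and then transport them. The time derivative of the joint density is a sum of $n$ terms, and the $i$th term has integral zero in $x_i$ alone. It can therefore be balanced by moving only the $i$th sensor. This leads to a continuity equation on $\fD^n$ in which the cost per sensor carries no factor depending on $n$. The sensors follow its characteristics.

\subsection{Contributions and outline of the paper}\label{sec:contrib}

Under (A1)--(A3) we prove the following. Expectations refer to the initial positions of the sensors.
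\begin{itemize}
\item There is an explicit causal motion that preserves volume sampling, in which every sensor has mean speed at most $\frac2{\sqrt3}R\sqrt\kappa\,\norm{P^\perp\dot V}$, in operator norm (Theorem~\ref{thm:motion}). For analytic sensors, such as Gaussians, the paths are absolutely continuous. Other sensors may jump, and the jumps count as distance travelled.
\item For the filter of \cite{MPV26} with $m=n$ sensors moved in this way, and any $\lambda>0$, estimate \eqref{eq:old} holds with no hypothesis on $\beta$ and with $\beta^{-1}$ replaced by a factor $\Lambda$ such that
\[
\Lambda\le\beta^{-1},\qquad \E\Lambda^2\le1+n(n+1)\kappa
\]
at every time (Theorem~\ref{thm:velocity}).
\item With readings of the state, we obtain reconstructions $r(t)\in\Hn(t)$ with
\[
\E\norm{u^\dagger(t)-r(t)}^2\le
\begin{cases}
(1+n\kappa(t))\,\delta_0^2(t),& m=n,\\
(1+\eps)\kappa(t)\,\delta_0^2(t),& m=O(n\log\log n+n/\eps)
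\end{cases}
\]
(Theorem~\ref{thm:state}). With $2m$ sensors, the spaces may in addition be updated from the data at prescribed discrete times (Corollary~\ref{cor:feedback}).
\item In the limit of narrow, compactly supported sensors, no method based on $n$ simultaneous readings improves the factor $n+1$. For $n$ such sensors the speed bound is optimal up to a factor less than $2$ (Proposition~\ref{prop:sharp}).
\end{itemize}
One case of \eqref{eq:old} is not covered, namely $m>n$ with instantaneous feedback from the same sensors that are used for the reconstruction. Also, as in \cite{MPV25,MPV26}, the error is compared with best approximation in the computed spaces, and that approximation error may itself grow in time.

Section~\ref{sec:static} collects the facts needed at a fixed time, and Section~\ref{sec:motion} constructs the motion. The filters are defined in Section~\ref{sec:schemes} and analyzed in Section~\ref{sec:error}. Section~\ref{sec:sharp} gives the lower bounds and Section~\ref{sec:concl} concludes. Two longer proofs are in the appendices.

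\subsection{Connections and novelties with respect to earlier works}\label{sec:earlier}

\begin{itemize}
\item \textbf{Filtering and moving sensors.} The constant $\beta$ comes from the Parameterized Background Data-Weak method \cite{MPPY15,BCDDPW17}. It is the objective of the sensor motion in \cite{MPV25,MPV26}, and a similar criterion is used for forward solvers in \cite{BCM25}. Random points adapted to an evolving approximation appear in \cite{GNT24,WVP24}. The displacement of D-optimal sensors on a graph under a perturbation of the subspace is studied in \cite{YS26}. We know of no earlier motion that comes with both a near-optimality constant and a travel bound for a general curve of spaces.

\item \textbf{Optimal sampling.} For a fixed space and point evaluations, the factor $n+1$ is due to Derezi\'nski and Warmuth \cite{DW17} and is known to be optimal; see \cite[Theorem 10.9]{EKN26}. A factor $1+\eps$ is obtained with $O(n\log n+n/\eps)$ points by adding independent Christoffel samples, as used in \cite{CM17}, to a volume sample \cite{DWH22,NM23}. Starting an iterative method from a volume sample is an idea found in \cite{EGW24}. Our Lemma~\ref{lem:over} lowers $\log n$ to $\log\log n$ for a design built from these same two ingredients, which are the ones we can transport. Barrier methods need only $O(n/\eps)$ points at a fixed time \cite{CP19,CD23}, but we know of no travel bound for them.

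\item \textbf{Transport of densities.} Moving points along a solution of a continuity equation goes back to Moser \cite{Mos65}. For the free Schr\"odinger equation, the motion given by Lemma~\ref{lem:current}(b) is the Bohmian motion of $n$ fermions in a Slater determinant. The use of a space-time flux to deal with zeros of the density is borrowed from \cite{BDGPZ95,TT05}. Our flux need not vanish where the density does, so we prove the version that we need.
\end{itemize}

\section{Symplectic spaces seen through the sensors}\label{sec:static}

Norms of matrices and linear maps are operator norms, and $|\cdot|$ is the Euclidean norm.

\subsection{Frames}

Let $\bM=(\cS V)^*\cS V$, so that $\norm{\bM^{-1}}=\kappa$ is continuous in $t$. Let $Q$ be the orthogonal projector of $L^2(\fD;\bC)$ onto $(\cS\Hn)^\perp$. A \emph{frame} is a row of functions
\[
\phi=(\phi_1,\dots,\phi_n)=\cS V\bT,\qquad \bT\bT^*=\bM^{-1},
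\]
where $\bT(t)\in\bC^{n\times n}$ is $\mathcal C^1$ with locally Lipschitz derivative. Its entries are an orthonormal basis of $\cS\Hn$, and $\norm\bT^2=\kappa$. By (A2) and (A3), $\phi$ and $\dot\phi$ are locally Lipschitz in $(t,x)$ and $\mathcal C^1$ in $x$. Products such as $\phi^*\phi$ are taken pointwise and are $n\times n$ matrices.

\begin{lemma}\label{lem:frame}
There is a frame with $\dot\phi=Q\cS\dot V\bT$. It satisfies $\norm{\dot\phi b}_{L^2}\le\sqrt\kappa\,\norm{P^\perp\dot V}\,|b|$ for $b\in\bC^n$.
\end{lemma}

\begin{proof}
Solve the linear equation $\dot\bT=-\bM^{-1}(\cS V)^*\cS\dot V\,\bT$ with $\bT(0)=\bM(0)^{-1/2}$. Since $Q=\mathrm{Id}-\cS V\bM^{-1}(\cS V)^*$, the formula for $\dot\phi$ follows. The entries of $\dot\phi$ are orthogonal to those of $\phi$, so $\bT^*\bM\bT=\int\phi^*\phi$ stays equal to $\bI_n$. The estimate follows from $Q\cS P=0$.
\end{proof}

\subsection{Determinantal densities and interpolation}

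For $X=(x_1,\dots,x_n)$ let $\Phi$ be the matrix with rows $\phi(x_i)$, and let $f(X)$ denote the column $(f(x_i))_i$. Set
\[
\rho_n(t,X)=\frac{|\det\Phi|^2}{n!},\qquad\rho_1(t,x)=\frac{|\phi(t,x)|^2}{n}.
\]
These functions do not depend on the choice of frame. The cofactor vector $b_i=\adj(\Phi)e_i$ depends only on $X_{-i}=(x_k)_{k\ne i}$, and $\det\Phi=\phi(x_i)b_i$.

For $n$ sensors at $X$, we have $\beta>0$ exactly when $\Phi$ is invertible. In that case
\begin{equation}\label{eq:A}
Av=V\bT\Phi^{-1}(\cS v)(X)
\end{equation}
is the unique element of $\Hn$ with the same readings as $v\in\fH$. The next lemma is classical, and we include its proof.

\begin{lemma}\label{lem:det}
We have
\begin{equation}\label{eq:cof}
\int_{\fD^{n-1}}b_ib_i^*\dd X_{-i}=(n-1)!\,\bI_n .
\end{equation}
The function $\rho_n$ is a probability density whose one-point marginals equal $\rho_1$. If $X\sim\rho_n$ and $f$ is continuous, then $\E|\Phi^{-1}f(X)|^2\le n\norm f_{L^2}^2$.
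\end{lemma}

\begin{proof}
Expanding both determinants gives Andr\'eief's identity
\[
\int_{\fD^k}\overline{\det(f_j(x_i))}\,\det(g_j(x_i))\dd X=k!\,\det\big(\langle f_i,g_j\rangle_{L^2}\big).
\]
The entries of $b_i$ are signed minors of order $n-1$, so the case $k=n-1$ gives \eqref{eq:cof}. Integrating $\rho_n=\phi(x_i)b_ib_i^*\phi(x_i)^*/n!$ in $X_{-i}$ then gives $\rho_1(x_i)$.

By Cramer's rule and the case $k=n$, the number $\E|(\Phi^{-1}f(X))_j|^2$ is at most the Gram determinant of $\phi_1,\dots,\phi_n$ with $\phi_j$ replaced by $f$. By Hadamard's inequality this is at most $\norm f_{L^2}^2$. Sum over $j$.
\end{proof}

\begin{lemma}\label{lem:interp}
If $\Phi$ is invertible, then $\norm{v-Av}\le\beta^{-1}\norm{P^\perp v}$ for all $v\in\fH$. If $X\sim\rho_n$, then for every fixed $v\in\fH$,
\begin{equation}\label{eq:interp}
\E\norm{Av}^2\le n\kappa\norm{\cS v}_{L^2}^2,\qquad
\E\norm{v-Av}^2\le(1+n\kappa)\norm{P^\perp v}^2 .
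\end{equation}
Moreover,
\begin{equation}\label{eq:Ebeta}
\E\beta^{-2}\le\E\norm A^2\le n\kappa\int_{\fD}\norm{\rw_x}^2\dd x .
\end{equation}
\end{lemma}

\begin{proof}
The vector $z=v-Av$ is orthogonal to $\fW$, so $\norm{Pz}^2\le(1-\beta^2)\norm z^2$. Hence $\beta\norm z\le\norm{P^\perp z}=\norm{P^\perp v}$.

The first bound in \eqref{eq:interp} follows from \eqref{eq:A} and Lemma~\ref{lem:det}. The second follows from the orthogonal decomposition $v-Av=P^\perp v-AP^\perp v$.

Summing the first bound over an orthonormal basis of $\fH$ bounds the mean square of the Hilbert--Schmidt norm of $A$ by the right side of \eqref{eq:Ebeta}. Finally $v=AP_{\fW}v$ for $v\in\Hn$, so $\beta^{-1}\le\norm A$.
\end{proof}

\section{Dynamical sensor placement}\label{sec:motion}

\subsection{Currents}

A \emph{current} for a frame $\phi$ is a $d$-tuple $\bF=(\bF_1,\dots,\bF_d)$ of Hermitian $n\times n$ matrices, locally Lipschitz in $(t,x)$, such that
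\begin{equation}\label{eq:current}
\partial_t(\phi^*\phi)+\dv\bF=0 .
\end{equation}
For $b\in\bC^n$, the function $b^*\bF b$ is a real vector field on $\fD$. The \emph{cost} of the current is
\[
\nu(t)=\max_{|b|=1}\int_{\fD}|b^*\bF(t,x)b|\dd x .
\]

\begin{lemma}\label{lem:current}
\begin{enumerate}
\item[(a)] There are a frame and a current with $\nu\le\frac2{\sqrt3}R\sqrt\kappa\,\norm{P^\perp\dot V}$.
\item[(b)] Suppose that $\fH=L^2(\fD;\bC)$, that $\cS$ is convolution with a smooth kernel, and that $\Hn(t)\subset H^2$. With $K$ as in \eqref{eq:K}, there are a frame and a current with
\[
\nu\le2\sqrt\kappa\,\Big(K+\frac R{\sqrt3}\norm{P^\perp(\dot V-\ri\Delta V)}\Big).
\]
\end{enumerate}
In both cases the values at time $t$ use only $V$ and $\dot V$ on $[0,t]$.
\end{lemma}

\begin{proof}
For a periodic $\mathcal C^1$ function $f$ define
\[
(\cR f)(x)=\frac1{|\fD|}\int_{\fD}\int_0^1y\,f(x+sy)\dd s\dd y .
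\]
Since $y\cdot\nabla f(x+sy)=\partial_s[f(x+sy)]$, we have $\dv\cR f=-f$ whenever $\int f=0$. The mean of $|y|^2$ over the box is $R^2/3$, so $\norm{\cR f}_{L^1}\le\frac R{\sqrt3}\norm f_{L^1}$. We apply $\cR$ to matrices entry by entry.

(a) Take the frame of Lemma~\ref{lem:frame} and $\bF=\cR\,\partial_t(\phi^*\phi)$. Because $\int\phi^*\phi=\bI_n$, equation \eqref{eq:current} holds. For $|b|=1$,
\[
\norm{b^*\bF b}_{L^1}\le\frac R{\sqrt3}\,\big\lVert\partial_t|\phi b|^2\big\rVert_{L^1}\le\frac{2R}{\sqrt3}\norm{\dot\phi b}_{L^2},
\]
and Lemma~\ref{lem:frame} gives the claim.

(b) Start from the same frame. The matrix $\mathbb A=\ri\int\phi^*\Delta\phi$ is skew-Hermitian, and $\phi\mathbb A=(\mathrm{Id}-Q)\,\ri\Delta\phi$. The solution of $\dot\bU=\mathbb A\bU$, $\bU(0)=\bI_n$, is unitary, so $\psi=\phi\bU$ is a frame. As $\cS$ commutes with $\Delta$,
\[
g:=\dot\psi-\ri\Delta\psi=Q\cS P^\perp(\dot V-\ri\Delta V)\bT\bU .
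\]
In particular $\int\psi^*g=0$. The first expression for $g$ and the smoothness of the kernel show that $g$ is locally Lipschitz, and smooth in $x$. Hence
\[
\bF=-\ri\big(\psi^*\nabla\psi-(\nabla\psi)^*\psi\big)+\cR(\psi^*g+g^*\psi)
\]
is a current for $\psi$. For $|b|=1$, the first term contributes at most $2\norm{\nabla\psi b}_{L^2}\le2\sqrt\kappa K$ to the cost. The second contributes at most $\frac{2R}{\sqrt3}\norm{gb}_{L^2}$.
\end{proof}

Part (b) is meant for Schr\"odinger equations. The Laplacian is charged only at the group velocity $2K$, whatever the size of the box.

\subsection{The equations of motion}

Given a density $\rho$ and a flux $j$, we want to move points with velocity $j/\rho$. This field is singular where $\rho=0$. We therefore introduce an auxiliary time $s$ and solve the regular system
\begin{equation}\label{eq:flow}
\tau'(s)=\rho(\tau,Y),\qquad Y'(s)=j(\tau,Y),\qquad(\tau,Y)(0)=(0,X_0).
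\end{equation}
The position at physical time $t$ is
\begin{equation}\label{eq:X}
X(t)=Y(s(t)),\qquad s(t)=\inf\{s\ge0:\ \tau(s)\ge t\}.
\end{equation}
It depends only on $X_0$ and on $(\rho,j)$ up to time $t$. The following lemma is proved in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
Let $\rho\ge0$ and $j=(j_1,\dots,j_k)$, with $j_i$ valued in $\mathbb R^d$, be locally Lipschitz on $\fT\times\fD^k$. Assume that $\partial_t\rho+\sum_i\dv_{x_i}j_i=0$ and $\int\rho(0,\cdot)=1$, and draw $X_0\sim\rho(0,\cdot)$. Then:
\begin{enumerate}
\item[(i)] almost surely $X$ is defined on all of $\fT$, and $X(t)\sim\rho(t,\cdot)$ for every $t$;
\item[(ii)] the expected total variation of $x_i$ on $[0,t]$ is at most $\int_0^t\int_{\fD^k}|j_i|$;
\item[(iii)] if $\rho>0$ almost everywhere, then almost surely $X$ is locally absolutely continuous and $\dot X=(j/\rho)(t,X)$ for almost every $t$.
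\end{enumerate}
\end{lemma}

Fix a frame and a current. A \emph{team} consists of $n$ sensors $X(t)$ that start from $\rho_n(0,\cdot)$ and move by \eqref{eq:flow}--\eqref{eq:X} with
\[
\rho=\rho_n,\qquad j_i=\frac1{n!}\,b_i^*\,\bF(t,x_i)\,b_i .
\]
A \emph{solo sensor} $y(t)$ starts from $\rho_1(0,\cdot)$ and moves in the same way with $\rho=\rho_1$ and $j=\frac1n\tr\bF$.

\begin{theorem}\label{thm:motion}
Assume (A2) and (A3), and take a current with cost $\nu$, for instance one from Lemma~\ref{lem:current}. Almost surely, teams and solo sensors are defined on all of $\fT$. For every $t\in\fT$,
\[
X(t)\sim\rho_n(t,\cdot),\qquad y(t)\sim\rho_1(t,\cdot).
\]
The expected total variation on $[0,t]$ of the path of each sensor is at most $\int_0^t\nu(s)\dd s$.

If $x\mapsto\rw_x$ is real-analytic, then almost surely the paths are locally absolutely continuous, and for almost every $t$
\begin{equation}\label{eq:ode}
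\dot x_i=(\Phi^{-1}e_i)^*\,\bF(t,x_i)\,(\Phi^{-1}e_i),\qquad
\dot y=\frac{\tr\bF(t,y)}{|\phi(t,y)|^2}.
\end{equation}
\end{theorem}

\begin{proof}
At fixed $X$, Jacobi's formula reads $\partial_t\det\Phi=\sum_i\dot\phi(x_i)b_i$. Also $\overline{\det\Phi}=b_i^*\phi(x_i)^*$ for every $i$. Therefore
\[
n!\,\partial_t\rho_n=\sum_i2\operatorname{Re}\big(b_i^*\phi(x_i)^*\dot\phi(x_i)b_i\big)
=\sum_ib_i^*\,\partial_t(\phi^*\phi)(x_i)\,b_i
=-n!\sum_i\dv_{x_i}j_i .
\]
The last step uses \eqref{eq:current} and the fact that $b_i$ does not depend on $x_i$. Integrating first in $x_i$ and then using the trace of \eqref{eq:cof},
\[
\int_{\fD^n}|j_i|\dd X\le\frac{\nu}{n!}\int_{\fD^{n-1}}|b_i|^2\dd X_{-i}=\nu .
\]
For a solo sensor, the continuity equation is the trace of \eqref{eq:current} divided by $n$, and $\int|j|\le\frac1n\sum_k\int|e_k^*\bF e_k|\le\nu$. Lemma~\ref{lem:flow}(i) and (ii) give the first claims.

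In the analytic case, $\rho_n(t,\cdot)$ and $\rho_1(t,\cdot)$ are nonzero analytic functions, hence positive almost everywhere. Lemma~\ref{lem:flow}(iii) and $b_i=\det\Phi\cdot\Phi^{-1}e_i$ give \eqref{eq:ode}.
\end{proof}

The function $\phi\,\Phi^{-1}e_i$ equals $1$ at $x_i$ and vanishes at the other sensors. So \eqref{eq:ode} says that each member of a team follows the current of its own Lagrange function.

\section{The filtering schemes}\label{sec:schemes}

\subsection{Readings of the velocity}\label{sec:velocity}

The filter of \cite{MPV26} uses the readings $(\cS\dot u^\dagger(t))(x_i(t))$. In complex notation, it takes $(\dot a,\dot c,\dot V)$ to be the minimizer of
\begin{equation}\label{eq:loss}
\tfrac12\norm{P_{\fW}(\dot u^\dagger-V\delta a-\delta V a)}^2
+\tfrac\lambda2\int_\Theta\norm{\cB_\theta(Vc)-V\delta c-\delta Vc}^2\dd\mu
\end{equation}
over $\delta a\in\bC^n$, $\delta c\in L^2((\Theta,\mu);\bC^n)$ and complex-linear $\delta V$ with $V^*\delta V=0$. The values $V(0)$ and $c(0)$ come from the model, and $a(0)$ comes from a least-squares fit to the readings of $u^\dagger(0)$.

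Let $m=n$ and $\beta>0$. For every $\delta V$ exactly one $\delta a$ makes the first term vanish, namely $V^*A(\dot u^\dagger-\delta Va)$. So $(\dot c,\dot V)$ minimizes the second term alone. If $\mathbb S=\int cc^*\dd\mu$ is invertible, the minimizer is
\begin{align}
\dot c&=V^*\cB_\theta(Vc),&\dot V&=P^\perp\Big(\int_\Theta\cB_\theta(Vc)\,c^*\dd\mu\Big)\mathbb S^{-1},\label{eq:forward}\\
\dot a&=V^*A(\dot u^\dagger-\dot Va),& a(0)&=V(0)^*A(0)u^\dagger(0).\label{eq:a}
\end{align}
System \eqref{eq:forward} is the dynamical reduced basis method of \cite{P21}. It does not involve the sensors, so the independence in (A2) holds automatically, for every $\lambda$. The regularity in (A2) holds, for instance, if the $\cB_\theta$ are uniformly Lipschitz and $\theta\mapsto\cB_\theta(0)$ is in $\fL$. Indeed, the right side of \eqref{eq:forward} is then locally Lipschitz where $\mathbb S$ is invertible.

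\subsection{Readings of the state}\label{sec:stateschemes}

As in \cite{MPV25}, one may instead fit the values of $f=\cS u^\dagger(t)$ at the sensors. With one team we take
\begin{equation}\label{eq:r1}
r(t)=A(t)u^\dagger(t).
\end{equation}

For a smaller constant, fix $\eps>0$ and put $k_*=\lceil\log_2\log_2(2n)\rceil$ and $N=\lceil5n/\eps\rceil$. We use one team $X$, then $k_*$ groups each made of a team and $n$ solo sensors, and finally $N$ solo sensors $y_1,\dots,y_N$. All teams and solo sensors are started independently. In total
\begin{equation}\label{eq:m}
m=n+2n\lceil\log_2\log_2(2n)\rceil+\lceil5n/\eps\rceil .
\end{equation}
At time $t$, start from $\alpha_0=\Phi^{-1}f(X)$. For $k=1,\dots,k_*$, let $\alpha_k\in\bC^n$ minimize
\begin{equation}\label{eq:prox}
\sum_{x\text{ in group }k}\frac{|f(x)-\phi(x)\alpha|^2}{|\phi(x)|^2}+\eta_k|\alpha-\alpha_{k-1}|^2,
\qquad\eta_k=(2/n)^{2^{-k}}.
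\end{equation}
Finish with one Monte Carlo correction:
\begin{equation}\label{eq:r2}
\widehat\alpha=\alpha_{k_*}+\frac nN\sum_{l=1}^N\frac{\phi(y_l)^*\big(f(y_l)-\phi(y_l)\alpha_{k_*}\big)}{|\phi(y_l)|^2},
\qquad r(t)=V\bT\widehat\alpha .
\end{equation}
By Theorem~\ref{thm:motion}, at each time all these expressions are almost surely defined. Both reconstructions lie in the symplectic space $\Hn(t)$.

\section{Error and stability analysis}\label{sec:error}

We begin with the improvement of \eqref{eq:old}. The coefficient $a(t)$ depends on the past positions of the sensors, so \eqref{eq:interp} cannot be applied directly to $\dot u^\dagger-\dot Va$. However, this vector always lies in a deterministic space of dimension at most $n+1$, and it is enough to control $A$ there.

\begin{theorem}\label{thm:velocity}
Let $\lambda>0$, let $(c,V)$ be a $\mathcal C^1$ solution of \eqref{eq:forward} on $\fT$ with $\mathbb S$ invertible, and assume (A1)--(A3). Let the sensors form one team, so that $m=n$. Then almost surely $\beta(t)>0$ for almost every $t$, equation \eqref{eq:a} has a unique locally absolutely continuous solution on $\fT$, and $(\dot a,\dot c,\dot V)$ minimizes \eqref{eq:loss} for almost every $t$.

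There is a process $\Lambda\ge0$ such that, for every $t$,
\begin{equation}\label{eq:Lambda}
\Lambda(t)\le\beta^{-1}(t),\qquad\E\Lambda^2(t)\le1+n(n+1)\kappa(t),
\end{equation}
and such that almost surely, for all $t\in\fT$,
\begin{equation}\label{eq:new1}
\norm{u^\dagger(t)-V(t)a(t)}\le\norm{u^\dagger(0)-V(0)a(0)}+\int_0^t\Lambda(s)\delta_1(s)\dd s .
\end{equation}
The initial error has mean square at most $(1+n\kappa(0))\delta_0^2(0)$. If in addition all $\cB_\theta$ are $L$-Lipschitz, then almost surely, for all $t\in\fT$,
\begin{equation}\label{eq:new2}
e_\lambda(t)\le e^{Lt}e_\lambda(0)+\frac1{\sqrt2}\int_0^te^{L(t-s)}\big(\Lambda^2\delta_1^2+\lambda\delta_2^2\big)^{1/2}(s)\dd s .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:motion}, estimate \eqref{eq:Ebeta} and Fubini's theorem, almost surely $\beta>0$ at $t=0$ and at almost every $t$, and $t\mapsto\norm{A(t)}$ is locally square integrable. Thus \eqref{eq:a} is a linear equation with locally integrable coefficients, and it has a unique solution on $\fT$. The minimizing property was shown in Section~\ref{sec:velocity}. The bound on the initial error is \eqref{eq:interp}.

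The space
\[
\mathbf Z(t)=P^\perp\big(\bC\dot u^\dagger(t)+\dot V(t)\bC^n\big)
\]
is deterministic and has dimension at most $n+1$. Let $\Lambda(t)$ be the norm of $\mathrm{Id}-A(t)$ restricted to $\mathbf Z(t)$, and set $\Lambda=0$ where $\beta=0$. Lemma~\ref{lem:interp} gives $\Lambda\le\beta^{-1}$. Let $(z_l)$ be an orthonormal basis of $\mathbf Z(t)$. Since $Az\perp z$ for $z\in\mathbf Z(t)$,
\[
\Lambda^2\le1+\sum_l\norm{Az_l}^2 .
\]
As $X(t)\sim\rho_n(t,\cdot)$, the first bound in \eqref{eq:interp} yields \eqref{eq:Lambda}.

By \eqref{eq:a} and $(\mathrm{Id}-A)P=0$,
\[
\frac{\mathrm d}{\mathrm dt}(u^\dagger-Va)=(\mathrm{Id}-A)(\dot u^\dagger-\dot Va)=(\mathrm{Id}-A)P^\perp(\dot u^\dagger-\dot Va).
\]
Whatever the value of $a$, the vector $P^\perp(\dot u^\dagger-\dot Va)$ belongs to $\mathbf Z$. So the derivative has norm at most $\Lambda\delta_1$, which proves \eqref{eq:new1}.

By \eqref{eq:forward} we have the orthogonal decomposition
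\[
\frac{\mathrm d}{\mathrm dt}(u-Vc)=P\big(\cB_\theta(u)-\cB_\theta(Vc)\big)+P^\perp(\dot u-\dot Vc).
\]
Put $\mathbf e=(u^\dagger-Va,\sqrt\lambda\,(u-Vc))\in\fH\times\fL$, so that $\norm{\mathbf e}=\sqrt2\,e_\lambda$. The last two displays give
\[
\norm{\dot{\mathbf e}}\le\big(\Lambda^2\delta_1^2+\lambda\delta_2^2\big)^{1/2}+L\norm{\mathbf e},
\]
and Gr\"onwall's lemma gives \eqref{eq:new2}.
\end{proof}

On every realization the right side of \eqref{eq:new2} is at most that of \eqref{eq:old}. The factors $\sqrt2$ are gained only by a tidier use of Gr\"onwall's lemma. The substantial change is \eqref{eq:Lambda}, which stays bounded as the sensors become narrow.

Like \eqref{eq:old}, Theorem~\ref{thm:velocity} involves the computed coefficient $a$ through $\delta_1$. Readings of the state give a deterministic right side and smaller constants. We need one more lemma, proved in Appendix~\ref{app:over}.

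\begin{lemma}\label{lem:over}
Fix $t$ and write $f=\phi\alpha^\star+Qf$. The vector in \eqref{eq:r2} satisfies $\E\widehat\alpha=\alpha^\star$ and $\E|\widehat\alpha-\alpha^\star|^2\le\eps\norm{Qf}_{L^2}^2$.
\end{lemma}

\begin{theorem}\label{thm:state}
Assume (A1)--(A3), and move the sensors as in Theorem~\ref{thm:motion}. For every $t\in\fT$:
\begin{enumerate}
\item[(a)] with $m=n$, the reconstruction \eqref{eq:r1} satisfies
\[
\E\norm{u^\dagger(t)-r(t)}^2\le(1+n\kappa(t))\,\delta_0^2(t);
\]
\item[(b)] with $m$ as in \eqref{eq:m}, the reconstruction \eqref{eq:r2} satisfies
\[
\E\norm{u^\dagger(t)-r(t)}^2\le(1+\eps)\kappa(t)\,\delta_0^2(t).
\]
\end{enumerate}
Moreover,
\begin{equation}\label{eq:delta0}
\delta_0(t)\le\delta_0(0)+\int_0^t\norm{P^\perp(\dot u^\dagger-\dot VV^*u^\dagger)}\dd s .
\end{equation}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:motion} and \eqref{eq:interp}.

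For (b), let $M=\cS^*\cS$ and $B=V^*MP^\perp$. From $\alpha^\star=\bT^*(\cS V)^*f$ we get
\[
\bT\alpha^\star=\bM^{-1}V^*Mu^\dagger=V^*u^\dagger+\bM^{-1}BP^\perp u^\dagger .
\]
Since $0\preceq M\preceq\mathrm{Id}$, we have $BB^*=V^*M^2V-\bM^2\preceq\bM-\bM^2$. Hence $\norm{\bM^{-1}B}^2\le\kappa-1$. Also $Qf=Q\cS P^\perp u^\dagger$ has norm at most $\delta_0$. By Pythagoras' theorem and Lemma~\ref{lem:over},
\begin{align*}
\E\norm{u^\dagger-r}^2
&=\delta_0^2+|\bM^{-1}BP^\perp u^\dagger|^2+\E|\bT(\widehat\alpha-\alpha^\star)|^2\\
&\le\big(1+(\kappa-1)+\kappa\eps\big)\delta_0^2 .
\end{align*}

Finally, $z=u^\dagger-VV^*u^\dagger$ is orthogonal to $\Hn$, so
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\norm z^2=\operatorname{Re}\big\langle z,P^\perp(\dot u^\dagger-\dot VV^*u^\dagger)\big\rangle .
\]
This gives \eqref{eq:delta0}.
\end{proof}

The integrand in \eqref{eq:delta0} is $\delta_1$ with $a$ replaced by the optimal coefficient $V^*u^\dagger$. Part (b) and \eqref{eq:delta0} thus bound the error on $u^\dagger$ by the same kind of velocity residual as \eqref{eq:old}, with $\sqrt{(1+\eps)\kappa}$ in place of $\beta^{-1}$. No Lipschitz condition on $\cB_\theta$ is used.

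\begin{remark}
Suppose that the readings in (a) carry additive errors that are centred, uncorrelated, independent of the positions, and of variance at most $\varsigma^2$. By \eqref{eq:cof}, $\E|\Phi^{-1}e_i|^2\le\frac1{n!}\int_{\fD^n}|b_i|^2=|\fD|$. So the bound in (a) increases by at most $n\kappa|\fD|\varsigma^2$.
\end{remark}

Assumption (A2) allows $V$ to be informed by other sensors. Theorem~\ref{thm:state} therefore applies to the spaces that the filter of \cite{MPV26} computes with any number of its own sensors, provided they have the regularity in (A2). Our sensors can also inform the spaces themselves, if the updates take place at discrete times.

\begin{corollary}\label{cor:feedback}
Fix times $0=t_0<t_1<\cdots$ and two copies of the sensors in Theorem~\ref{thm:state}(a) or (b). Copy $k\bmod2$ is on duty during $[t_k,t_{k+1})$. Let $\cF_k$ be the $\sigma$-algebra generated by the positions and readings of the sensors on duty before $t_k$. Assume (A1) and (A3). In place of (A2), assume that $V$ is continuous, and that its restriction to $[t_k,t_{k+1}]$ is $\cF_k$-measurable and has a Lipschitz derivative.

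Then the copies can be moved causally so that, for $t\in[t_k,t_{k+1})$, the bound (a) or (b) holds with $\E[\,\cdot\mid\cF_k]$ in place of $\E$. Sensors on duty obey the travel bound of Theorem~\ref{thm:motion} conditionally on $\cF_k$. Sensors off duty travel at most $R$ in each interval.
\end{corollary}

\begin{proof}
The first interval is covered by Theorems~\ref{thm:motion} and \ref{thm:state}. For $k\ge1$, the value $V(t_k)$ is $\cF_{k-1}$-measurable, so it is known at time $t_{k-1}$. At that time, use fresh randomness to draw starting positions from the densities associated with $V(t_k)$, and send the idle copy there along shortest paths.

Given $\cF_{k-1}$, this draw is independent of the copy on duty during $[t_{k-1},t_k)$. It therefore has the required law given $\cF_k$. Given $\cF_k$, the curve $V$ is fixed on $[t_k,t_{k+1}]$, and both theorems apply on that interval.
\end{proof}

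\section{Sharpness}\label{sec:sharp}

Let $\fH=L^2(\fD;\bC)$ and $\rw_x=\sigma^{-d}\zeta((\cdot-x)/\sigma)$, where $\zeta\ge0$ is smooth, has integral $1$, and is supported in the unit ball $B_1$. In the examples (b) and (c) below, (A3) holds for small $\sigma$ and $\kappa\to1$ as $\sigma\to0$, by Remark~\ref{rem:kappa}. Part (b) adapts the standard example for volume sampling.

\begin{proposition}\label{prop:sharp}
Let $n\ge1$, and consider the sensors just defined.
\begin{enumerate}
\item[(a)] For every placement of $m$ sensors and every $v\in\Hn$ with $\norm v=1$,
\[
\beta^2\le m|B_1|\sigma^d\norm v_{L^\infty}^2 .
\]
\item[(b)] There is a space $\Hn$ such that the following holds for all small $\sigma$. If a possibly randomized method computes $r$ from $n$ readings of $v$, and $\E\norm{v-r}^2\le C\norm{P^\perp v}^2$ for all $v\in\fH$, then $C\ge n+1$.
\item[(c)] For small $h>0$ there is a smooth curve $V$ with $\norm{P^\perp\dot V}=1$ such that, if $n$ sensors have $\beta>0$ at $t=0$ and at $t=\pi/2$, each of them travels at least $R-2h-2\sigma$ in between. For this curve, the upper bound from Theorem~\ref{thm:motion} and Lemma~\ref{lem:current}(a) tends to $\pi R/\sqrt3<2R$ as $\sigma\to0$.
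\end{enumerate}
\end{proposition}

\begin{proof}
(a) All elements of $\fW$ are supported in a set $E$ of measure at most $m|B_1|\sigma^d$. Hence $\beta\le\norm{P_{\fW}v}\le\norm{1_Ev}$.

(b) Take orthonormal $\chi_0,\dots,\chi_n$ with disjoint compact supports, and let $2\sigma$ be smaller than the distances between the supports. Let $\Hn=\{\sum_j\gamma_j\chi_j:\sum_j\gamma_j=0\}$ and $v=(n+1)^{-1/2}\sum_j\chi_j$. Then $\norm{P^\perp v}=1$. Each $v^{(j)}=v-\sqrt{n+1}\,\chi_j$ lies in $\Hn$, so for almost every random seed the method recovers all the $v^{(j)}$ exactly.

Run the method on $v$ with such a seed. Each sensor meets at most one support, so some $\chi_j$ is not seen. The readings are then those of $v^{(j)}$. Hence $r=v^{(j)}$ and $\norm{v-r}^2=n+1$.

(c) Take orthonormal $\chi_1,\dots,\chi_n$ supported within distance $h$ of the origin. Let $\chi_j'$ be their translates to the corner $(R_1,\dots,R_d)$, which is at distance $R$. Set $V(t)e_j=\cos t\,\chi_j+\sin t\,\chi_j'$. If $\beta>0$, no sensor can be blind to all of $\Hn$. So every sensor is within $h+\sigma$ of the origin at $t=0$, and within $h+\sigma$ of the corner at $t=\pi/2$.
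\end{proof}

\begin{remark}
For continuous paths, ``$\beta(t)>0$ for almost every $t$'' in Theorem~\ref{thm:velocity} cannot be improved to ``for every $t$''. Take $n=m=1$, a Gaussian sensor, and the curve in (c) with $\chi_1\ge0$. The reading of $V(t)e_1$ is real. It is positive everywhere at $t=0$ and negative everywhere at $t=\pi$, so it vanishes somewhere along every continuous path. In this example no continuous motion satisfies the hypothesis on $\beta$ in \eqref{eq:old}, whereas (A2) and (A3) hold.
\end{remark}

\section{Conclusions}\label{sec:concl}

Volume sampling can be carried along a regular curve of symplectic spaces by a causal motion of the sensors, at a mean speed controlled by the speed of the spaces. For random initial positions in a periodic box, and spaces independent of these positions, this replaces the inf-sup constant by factors whose mean square is bounded in terms of the dimension and the resolution of the sensors.

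Three questions remain open. The first is whether a bound free of $\beta$ holds when $m>n$ sensors feed back into the spaces instantaneously. The second is whether the factor $\log\log n$ in \eqref{eq:m} can be removed while keeping the travel bound. The third is what can be achieved under a limit on the maximal speed, since we control only the mean speed.

\begin{thebibliography}{99}
\small
\bibitem{BDGPZ95} K. Berndl, D. D\"urr, S. Goldstein, G. Peruzzi, N. Zangh\`i. On the global existence of Bohmian mechanics. \emph{Comm. Math. Phys.} 173, 1995.
\bibitem{BCDDPW17} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk. Data assimilation in reduced modeling. \emph{SIAM/ASA J. Uncertain. Quantif.} 5, 2017.
\bibitem{BCM25} D. Bon, B. Caris, O. Mula. Stable nonlinear dynamical approximation with dynamical sampling. arXiv:2505.11938.
\bibitem{CP19} X. Chen, E. Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
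\bibitem{CM17} A. Cohen, G. Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} 3, 2017.
\bibitem{DW17} M. Derezi\'nski, M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. \emph{NeurIPS}, 2017.
\bibitem{DWH22} M. Derezi\'nski, M. K. Warmuth, D. Hsu. Unbiased estimators for random design regression. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{CD23} M. Dolbeault, M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.
\bibitem{EGW24} E. N. Epperly, G. Goldshlager, R. J. Webber. Randomized Kaczmarz with tail averaging. Preprint, 2024.
\bibitem{EKN26} E. N. W. Epperly, D. Kressner, Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.
\bibitem{GNT24} R. Gruhlke, A. Nouy, P. Trunschke. Optimal sampling for stochastic and natural gradient descent. Preprint, 2024.
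\bibitem{MPPY15} Y. Maday, A. T. Patera, J. D. Penn, M. Yano. A parameterized-background data-weak approach to variational data assimilation: formulation, analysis, and application to acoustics. \emph{Int. J. Numer. Methods Eng.} 102, 2015.
\bibitem{Mos65} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 1965.
\bibitem{MPV25} O. Mula, C. Pagliantini, F. Vismara. Dynamical approximation and sensor placement for filtering problems. arXiv:2312.12353.
\bibitem{MPV26} O. Mula, C. Pagliantini, F. Vismara. Symplectic filtering of Hamiltonian dynamics with moving sensors. arXiv:2609.35647.
\bibitem{NM23} A. Nouy, B. Michel. Weighted least-squares approximation with determinantal point processes and generalized volume sampling. arXiv:2312.14057.
\bibitem{P21} C. Pagliantini. Dynamical reduced basis methods for Hamiltonian systems. \emph{Numer. Math.} 148, 2021.
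\bibitem{TT05} S. Teufel, R. Tumulka. Simple proof for global existence of Bohmian trajectories. \emph{Comm. Math. Phys.} 258, 2005.
\bibitem{WVP24} Y. Wen, E. Vanden-Eijnden, B. Peherstorfer. Coupling parameter and particle dynamics for adaptive sampling in Neural Galerkin schemes. \emph{Physica D} 462, 2024.
\bibitem{YS26} I. Yin, L. P. Schaposnik. Movement stability of D-optimal sensor placement under projector perturbations. arXiv:2610.08152.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Fix $0<T'<T$ and let $\Omega=[0,T']\times\fD^k$. The field $Z=(\rho,j)$ is bounded, Lipschitz and divergence-free on $\Omega$. So \eqref{eq:flow} has a unique solution until $\tau$ reaches $T'$, and for all $s\ge0$ if this never happens. In the latter case $s(T')=\infty$. Everything follows from the inequality
\begin{equation}\label{eq:occ}
\E\int_0^{s(T')}g(\tau(s),Y(s))\dd s\le\int_\Omega g\qquad\text{for all Borel }g\ge0 .
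\end{equation}

\paragraph{Proof of \eqref{eq:occ}.} Suppose first that $Z$ is smooth and divergence-free near $\Omega$. Consider the map $G(s,X_0)=(\tau(s),Y(s))$ on the open set where $\rho(0,X_0)>0$ and $0<s<s(T')$.

This map is injective. Indeed, if $G(s,X_0)=G(\tilde s,\tilde X_0)$ with $s\ge\tilde s$, backward uniqueness gives $G(s-\tilde s,X_0)=(0,\tilde X_0)$. Since $\tau$ is nondecreasing and $\tau'(0)>0$, this forces $s=\tilde s$, and then $X_0=\tilde X_0$.

By Liouville's formula $\det DG$ does not depend on $s$, and at $s=0$ it equals $\rho(0,X_0)$. By a change of variables, the left side of \eqref{eq:occ} is therefore the integral of $g$ over the image of $G$. This image is contained in $\Omega$.

In general, mollify $Z$ with a nonnegative kernel that uses only strictly later times. The mollified fields are smooth and divergence-free near $\Omega$, and converge to $Z$ uniformly on $\Omega$. Their first components are probability densities at each time, because $\int\rho(t,\cdot)=1$ by the continuity equation. By Gr\"onwall's lemma, for each $X_0$ and each $s<s(T')$, their trajectories at $s$ eventually have first component below $T'$ and converge to $(\tau(s),Y(s))$. Fatou's lemma gives \eqref{eq:occ} for continuous $g\ge0$. This is an inequality between two finite Borel measures on $\Omega$, so it extends to Borel $g\ge0$.

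\paragraph{Proof of (i).} Taking $g=1$ shows that $s(T')<\infty$ almost surely. Letting $T'\uparrow T$ along a sequence, $X$ is almost surely defined on $\fT$. Both $s(\cdot)$ and $X$ are left-continuous.

Wherever $\tau'(s)>0$ we have $Y(s)=X(\tau(s))$. So the substitution $t=\tau(s)$ gives, for Borel $h\ge0$,
\begin{equation}\label{eq:subst}
\int_0^{T'}h(t,X(t))\dd t=\int_0^{s(T')}(h\rho)(\tau(s),Y(s))\dd s .
\end{equation}
Together with \eqref{eq:occ} this yields $\E\int_0^{T'}h(t,X(t))\dd t\le\int_\Omega h\rho$. Both sides define measures of total mass $T'$, so they are equal.

Hence, for each continuous $\varphi$, we have $\E\varphi(X(t))=\int\varphi\,\rho(t,\cdot)$ for almost every $t$. Both sides are left-continuous in $t$, so they agree for every $t>0$. At $t=0$ they agree by construction.

\paragraph{Proof of (ii).} The variation of $x_i$ on $[0,T']$ is at most the length of the $i$th component of $Y$ on $[0,s(T')]$. Apply \eqref{eq:occ} with $g=|j_i|$.

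\paragraph{Proof of (iii).} Taking $g=1_{\{\rho=0\}}$ in \eqref{eq:occ} shows that almost surely $\tau'(s)>0$ for almost every $s<s(T')$. Taking $h=1_{\{\rho=0\}}$ in \eqref{eq:subst} shows that $\rho(t,X(t))>0$ for almost every $t$. Now use \eqref{eq:subst} with $t$ in place of $T'$, and with $h=1/\rho$ on $\{\rho>0\}$ and $h=0$ elsewhere. This gives
\[
s(t)=\int_0^t\frac{\mathrm dt'}{\rho(t',X(t'))},\qquad t\le T'.
\]
So $s(\cdot)$ is absolutely continuous. Since $Y$ is $\mathcal C^1$, so is $X=Y\circ s$, and $\dot X=(j/\rho)(t,X)$ almost everywhere. \qed

\section{Proof of Lemma~\ref{lem:over}}\label{app:over}

By Theorem~\ref{thm:motion}, at time $t$ the teams have law $\rho_n$ and the solo sensors have law $\rho_1$. They are independent, because each depends only on its own starting position. Put $\xi=Qf$ and $z_k=\alpha_k-\alpha^\star$.

\paragraph{One group.} Let $x_1,\dots,x_{2n}$ be the sensors of a group, with the team listed first. Let $\Psi$ be the $2n\times n$ matrix with rows $\phi(x_i)/|\phi(x_i)|$, and let $\widehat\xi$ be the column with entries $\xi(x_i)/|\phi(x_i)|$. The matrix $\bB=\Psi^*\Psi$ is almost surely invertible. We claim that
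\begin{equation}\label{eq:group}
\E|\widehat\xi|^2\le2\norm\xi_{L^2}^2,\qquad\E\,\bB^{-1}\preceq\bI_n .
\end{equation}
The first bound holds because every $x_i$ has density $|\phi|^2/n$.

The second is the inverse moment formula for volume sampling \cite{DWH22}, whose proof we recall. Let $\E_0$ denote expectation under $\rho_1^{\otimes2n}$, and let $\Psi_I$ be the submatrix with rows in $I$. The law of the group has density $\frac{n^n}{n!}|\det\Psi_{\{1,\dots,n\}}|^2$ with respect to $\rho_1^{\otimes2n}$. The matrix $\bB$ is symmetric in the points, and $\det\bB=\sum_{|I|=n}|\det\Psi_I|^2$ by the Cauchy--Binet formula. Therefore
\[
\E\,\bB^{-1}=\frac{n^n}{n!\binom{2n}n}\,\E_0\big[1_{\{\det\bB>0\}}\adj\bB\big]
\preceq\frac{n^n}{n!\binom{2n}n}\,\E_0\adj\bB .
\]
Again by Cauchy--Binet, $\adj\bB=\sum_{|I|=n-1}b_Ib_I^*$, where $b_I$ is the cofactor vector of $\Psi_I$. By \eqref{eq:cof}, $\E_0\,b_Ib_I^*=(n-1)!\,n^{-(n-1)}\bI_n$. Thus
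\[
\E\,\bB^{-1}\preceq\binom{2n}{n-1}\binom{2n}n^{-1}\bI_n=\frac n{n+1}\bI_n .
\]

\paragraph{The recursion.} The normal equations of \eqref{eq:prox} give
\[
z_k=\eta_k(\bB+\eta_k)^{-1}z_{k-1}+(\bB+\eta_k)^{-1}\Psi^*\widehat\xi ,
\]
where $\bB$, $\Psi$ and $\widehat\xi$ belong to group $k$. The scalar inequality $(b+\eta)^2\ge4b\eta$ implies
\[
\eta^2(\bB+\eta)^{-2}\preceq\frac\eta4\,\bB^{-1},\qquad\norm{(\bB+\eta)^{-1}\Psi^*}^2\le\frac1{4\eta}.
\]
Group $k$ is independent of $z_{k-1}$. By \eqref{eq:group} and Minkowski's inequality,
\[
\big(\E|z_k|^2\big)^{1/2}\le\frac{\sqrt{\eta_k}}2\big(\E|z_{k-1}|^2\big)^{1/2}+\frac{\norm\xi_{L^2}}{\sqrt{2\eta_k}} .
\]
Let $q_k=2(n/2)^{2^{-k}}$, so that $q_0=n$, $\eta_k=\sqrt{2/q_{k-1}}$ and $q_k=\sqrt{2q_{k-1}}$. We claim that $\E|z_k|^2\le q_k\norm\xi_{L^2}^2$.

For $k=0$ this is Lemma~\ref{lem:det}, because $z_0=\Phi^{-1}\xi(X)$. If it holds for $k-1$, each of the two terms above is at most $\frac12(2q_{k-1})^{1/4}\norm\xi_{L^2}$, so it holds for $k$. Since $2^{k_*}\ge\log_2(2n)$, we have $q_{k_*}\le2(2n)^{2^{-k_*}}\le4$.

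\paragraph{The last step.} Condition on $\alpha_{k_*}$ and put $g=f-\phi\alpha_{k_*}=\xi-\phi z_{k_*}$. The $N$ vectors $n\,\phi(y_l)^*g(y_l)/|\phi(y_l)|^2$ are independent. Each has mean $\int\phi^*g=-z_{k_*}$ and second moment at most $n\norm g_{L^2}^2=n(\norm\xi_{L^2}^2+|z_{k_*}|^2)$. Hence $\E\widehat\alpha=\alpha^\star$, and
\[
\E|\widehat\alpha-\alpha^\star|^2\le\frac nN\big(\norm\xi_{L^2}^2+\E|z_{k_*}|^2\big)\le\frac{5n}N\norm\xi_{L^2}^2\le\eps\norm\xi_{L^2}^2 .
\]
This proves the lemma. \qed

\end{document}
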